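# Which Nonlinear Systems Admit Convex Safe Sets in Periodic Learning Model Predictive Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic learning model predictive control uses the convex hull of recorded states as its terminal set. We ask for which nonlinear dynamics every state of this hull can be steered into the next hull, whatever data have been recorded. For smooth dynamics with full-rank Jacobians, open constraints and at least two more states than inputs, this holds exactly when a change of input makes the system linear in homogeneous coordinates and its admissible set convex. The class includes systems excluded by the known sufficient condition, and locally it is recognized by a second-derivative test. When the input also acts injectively, we determine the continuous stage costs for which an exponential mean of the return-costs is a valid terminal cost. For costs bounded below, we show that the usual arithmetic mean is valid only for convex problems with affine dynamics, up to a change of input.

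## I. Introduction

A machine that repeats a task accumulates trajectories that are known to be feasible. It is tempting to trust the states between those trajectories as well. Doing so turns a finite record into a region over which a controller can optimize.

Learning Model Predictive Control (LMPC) builds its terminal set and terminal cost from such a record [1]. For linear systems with convex constraints, the recorded states may be replaced by their convex hull [2], and the optimality of the resulting scheme is studied in [3]. Convex hulls are also used with nonlinear models, for instance in autonomous racing [4].

Guarantees for nonlinear systems rest on sufficient conditions. In [5], the invariance of convex hulls is taken as a hypothesis. Nair, Rosolia and Borrelli [6] form the hull in a space of output sequences, where the dynamics is a linear shift. They observe that linear-fractional reconstruction maps allow arbitrary convex constraints. Scianca, Rosolia and Borrelli [7], who introduced LMPC for periodic tasks, stay in the state space. They require that a convex combination of recorded states can be steered to the *same* combination of their successors, using some combination of the recorded inputs. For nonlinear systems they also exclude input costs. To our knowledge, no converse to these conditions has been given.

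In this work we ask how nonlinear a system can be if the construction of [7] is to work for all data. We first identify the one-step property that recursive feasibility requires. For regular systems with at least two unactuated directions, we prove that it forces the dynamics to be linear-fractional after a change of input. In these systems the multipliers of a convex combination need not stay fixed: they evolve by Bayes' rule. We also give a differential test, settle the case of one unactuated direction locally, and solve the condition of [7] explicitly for two or more inputs acting injectively. Finally, we characterize the compatible stage costs. This yields an LMPC that optimizes growth rates by convex programming.

The proofs use two classical geometric ideas. One is the local fundamental theorem of projective geometry for maps; see [8], [9]. The other is the description of pairwise adjacent subspaces, as used in [10]. We prove the versions needed here. The main step is to extract a map from a control system, which is only a relation between states.

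## II. Problem definition

Consider the system

$$x_{t+1}=f_t(x_t,u_t),\qquad x_t\in\mathcal X_t\subset\mathbb R^n,\quad u_t\in\mathcal U_t\subset\mathbb R^d, \tag{1}$$

with convex constraint sets and $d\ge1$. The objective is the long-run average of a stage cost $h_t(x_t,u_t)$, which need not be convex. All data have period $P$. The admissible pairs at time $t$ are

$$\Omega_t=\{(x,u)\in\mathcal X_t\times\mathcal U_t:\ f_t(x,u)\in\mathcal X_{t+1}\}. \tag{2}$$

**Assumption 1.** A feasible first cycle $x_0,\dots,x_P$ with $x_P=x_0$ is given, together with its inputs.

Most of our results concern a single phase of the cycle. We then drop $t$ and allow any set $\Omega\subset\mathbb R^{n+d}$ of admissible pairs. Define the set of *transitions* and the predecessor set of $C\subset\mathbb R^n$ by

$$R=\{(x,f(x,u)):(x,u)\in\Omega\},\qquad \operatorname{Pre}(C)=\{x:\ (x,y)\in R\text{ for some }y\in C\}.$$

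**Definition 1.** The pair $(f,\Omega)$ is *hull-safe* if every finite family of transitions $(x_j,y_j)$ satisfies

$$\operatorname{conv}\{x_j\}\subset\operatorname{Pre}(\operatorname{conv}\{y_j\}). \tag{3}$$

The map $f$ is *locally hull-safe* at a point $p$ if $(f,W)$ is hull-safe for some open neighborhood $W\subset\Omega$ of $p$.

Condition (3) for two transitions makes $\operatorname{Pre}(C)$ convex for every convex $C$, and this gives (3) for all finite families. The three properties are therefore equivalent.

The classification results use the following assumption. The closed-loop guarantees do not.

**Assumption 2 (Regularity).** The set $\Omega$ is nonempty and lies in the closure of its interior $\Omega^\circ$. On an open set containing $\Omega$, the map $f$ is $C^\infty$, $f_u$ has rank $d$, and $Df=[f_x\ f_u]$ has rank $n$.

We call $m=n-d$ the number of *unactuated directions*. At a given pair, $\Pi$ denotes an $m\times n$ matrix with kernel $\operatorname{im}f_u$. We write $\hat x=(x,1)\in\mathbb R^{n+1}$, and $[a]$ for the projective point defined by a vector $a\ne0$. For two points we write $x_\lambda=(1-\lambda)x_0+\lambda x_1$.

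**Definition 2.** A *projective form* of $f$ on $\Omega$ consists of matrices $A\in\mathbb R^{(n+1)\times(n+1)}$ and $B\in\mathbb R^{(n+1)\times d}$, a new input $v:\Omega\to\mathbb R^d$ and a *weight* $w:\Omega\to(0,\infty)$ such that

$$w(x,u)\,\widehat{f(x,u)}=A\hat x+Bv(x,u). \tag{4}$$

The form is *convex* if $Z=\{(x,v(x,u)):(x,u)\in\Omega\}$ is convex. It is *affine* if $w\equiv1$.

By the last row of (4), the weight is an affine function of $z=(x,v)$. The successor is thus a linear-fractional function of $z$.

## III. Controller Design

We use the controller of [7], with one additional parameter in its terminal cost. The horizon satisfies $1\le N<P$.

### A. Safe Set

At time $t\ge P$, the relevant recorded times and the terminal set are

$$I_t=\{i:\ 0\le i<t,\ i\equiv t+N \bmod P\},\qquad \mathcal{CS}_{t+N}=\operatorname{conv}\{x_i:i\in I_t\}.$$

Note that $i\in I_t$ implies $i+1\in I_{t+1}$. The next lemma is the usual calculation showing that linear-fractional maps preserve convexity [11, Sec. 2.3.3].

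**Lemma 1 (Reweighting).** *Let $(f,\Omega)$ have a convex projective form. Take admissible pairs with coordinates $z_j\in Z$, weights $w_j$ and successors $y_j$, and take convex multipliers $\lambda_j$. Then some admissible pair has coordinates $\sum_j\lambda_jz_j$. Its weight is $\sum_j\lambda_jw_j$ and its successor is $\sum_j\lambda_j^+y_j$, where*

$$\lambda_j^+=\frac{\lambda_jw_j}{\sum_i\lambda_iw_i}. \tag{5}$$

*In particular, $(f,\Omega)$ is hull-safe.*

*Proof.* The pair exists because $Z$ is convex. By (4), its weight and successor satisfy $w\hat y=\sum_j\lambda_jw_j\hat y_j$. The last coordinate gives $w$, and division gives (5). ∎

### B. Q-function

The return-cost of [7] is $J_t(i)=\sum_{k=i}^{t-1}h_k(x_k,u_k)$. We interpolate it with one of the means

$$M_0(\lambda,c)=\sum_j\lambda_jc_j,\qquad M_\theta(\lambda,c)=\frac1\theta\log\sum_j\lambda_je^{\theta c_j}\quad(\theta\ne0).$$

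The exponential mean is familiar from risk-sensitive control [12]. Adding a constant to every $c_j$ adds that constant to $M_\theta$. Set

$$Q_t(x)=\min\Big\{M_\theta(\lambda,J_t):\ \lambda\ge0,\ \sum_{i\in I_t}\lambda_i\hat x_i=\hat x\Big\}, \tag{6}$$

with value $+\infty$ outside $\mathcal{CS}_{t+N}$. The choice $\theta=0$ is that of [7].

The following definition asks for the standard terminal cost inequality on all possible data.

**Definition 3.** The triple $(f,\Omega,h)$ has the *$\theta$-descent property* if the following holds for all finite families $(x_j,u_j)\in\Omega$ and $c_j\in\mathbb R$. Build $Q$ as in (6) from the points $x_j$ and values $h(x_j,u_j)+c_j$. Build $Q^+$ from the points $f(x_j,u_j)$ and values $c_j$. Then each $x\in\operatorname{conv}\{x_j\}$ has an input with $(x,u)\in\Omega$ and

$$h(x,u)+Q^+(f(x,u))\le Q(x). \tag{7}$$

This property implies hull-safety, because $Q^+$ is infinite outside the hull of the successors.

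### C. LMPC Formulation

At each time $t\ge P$, the controller solves

$$\begin{aligned}V_t=\min\ &\sum_{k=t}^{t+N-1}h_k(x_{k|t},u_{k|t})+Q_t(x_{t+N|t})\\ \text{s.t. }\ &x_{k+1|t}=f_k(x_{k|t},u_{k|t}),\quad (x_{k|t},u_{k|t})\in\Omega_k,\\ &x_{t|t}=x_t,\quad x_{t+N|t}\in\mathcal{CS}_{t+N},\end{aligned} \tag{8}$$

and applies the first input of a minimizer. Closed-loop statements presuppose that the minimum is attained whenever (8) is feasible.

## IV. Properties

We first show that hull-safety is what recursive feasibility requires, and classify the systems that have it. We then do the classification for the descent property.

### A. Recursive feasibility

**Theorem 1 (Recursive feasibility).** *Fix $\theta\in\mathbb R$.*

*(a) If Assumption 1 holds and every $(f_t,\Omega_t)$ is hull-safe, then (8) is feasible for all $t\ge P$.*

*(b) Let $n\ge2$ and $N\ge4$. Suppose that $(f,\Omega)$, with $\Omega$ as in (2), is not hull-safe. Then it is one phase of a periodic task satisfying Assumption 1 on which the LMPC becomes infeasible. All costs and constraint sets of this task are convex, and its other phases have affine dynamics.*

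*Proof.* (a) At time $P$, repeating the first cycle is feasible. Given a feasible plan at time $t$, apply (3) to the transitions $(x_i,x_{i+1})$, $i\in I_t$. This gives an admissible step from the terminal state into $\mathcal{CS}_{t+N+1}$. Appending it to the shifted plan gives a feasible plan at time $t+1$.

(b) Choose $p_0,p_1\in\Omega$, with states $a_0,a_1$ and successors $b_0,b_1$, and $\lambda\in(0,1)$ such that $a_\lambda\notin\operatorname{Pre}([b_0,b_1])$. Let $P=N+2$. Write $(s,r)$ for the first two state coordinates, and pad two-dimensional vectors with zeros. Use the following phases, where $\nu\in[0,1]$ is a scalar input.

| Phase | Successor | Stage cost |
|---|---|---|
| $0$ | $(s,\nu)$ | $0$ |
| $1$ | $a_0+((1-s)\lambda+r)(a_1-a_0)$ | $0$ |
| $2$ | $f(x,u)$, with $(x,u)\in\Omega$ | $\lVert(x,u)-p_1\rVert^2$ |
| $3$ | $0$ | $0$ |
| $4$ | $(\nu,0)$ | $\nu-1-\lVert p_0-p_1\rVert^2$ |
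| $5,\dots,P-1$ | $x$ | $0$ |

At phase 1 impose $0\le r\le s\le1$. The first cycle starts at $(1,0)$. It uses $\nu=0$ at phase 0, the pair $p_0$ at phase 2, and $\nu=1$ at phase 4.

At times $P,\dots,P+3$ the horizon contains the reset at phase 3, which separates earlier decisions from the terminal conditions. The controller therefore realizes $p_1$ at time $P+2$.

At time $P+4$ the terminal set is $[a_0,a_1]$, and both return-costs are zero. The unique optimal first input is $\nu=0$, which forces the state $a_\lambda$ at time $2P+2$. At time $P+5$ the plan must continue from that state into $[b_0,b_1]$, which is impossible. ∎

We need three lemmas for the classification. They use two elementary facts.

- **(F1)** A convex set contained in a smooth image of a $k$-dimensional manifold has dimension at most $k$. Indeed, smooth maps do not increase Hausdorff dimension.
- **(F2)** If $G$ has rank at least two and $G\hat a=0$, then $x\mapsto[G\hat x]$ has no limit at $a$. Along $x=a+\varepsilon\xi$ it equals $[G(\xi,0)]$, and the vectors $G(\xi,0)$ fill $\operatorname{im}G$.

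**Lemma 2 (Collineations).** *Let $r\ge2$.*

*(a) Let $M:\mathbb R^k\to\mathbb R^r$ be linear and onto, and let $q:\mathbb R^k\to\mathbb R^r$ be homogeneous quadratic. If $q(\eta)$ and $M\eta$ are linearly dependent for every $\eta$, then $q(\eta)=2\omega(\eta)M\eta$ for a unique linear form $\omega$. If $M$ and $q$ depend smoothly on parameters, so does $\omega$.*

*(b) Let $Y\subset\mathbb R^k$ be open and nonempty. Let $\pi:Y\to\mathbb{RP}^r$ be a smooth submersion that sends collinear points to collinear points. Then there is a matrix $E$ of rank $r+1$ with $E\hat y\ne0$ and $\pi(y)=[E\hat y]$ on $Y$.*

*Proof.* (a) The components $l_i$ of $M$ satisfy $q_il_1=q_1l_i$ as polynomials. Since $l_1$ and $l_2$ are independent, $l_1$ divides $q_1$. Writing $q_1=2\omega l_1$ gives $q_i=2\omega l_i$ for all $i$. The linear map $\omega\mapsto\omega(\cdot)M(\cdot)$ is injective, which gives uniqueness and smoothness.

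(b) Take a ball $Y_0\subset Y$ whose image lies in an affine chart, and put $M=D\pi$ in that chart. Lines map into lines, so $D^2\pi(\eta,\eta)$ and $M\eta$ are dependent. By (a),

$$\partial_{ij}\pi=\omega_i\,\partial_j\pi+\omega_j\,\partial_i\pi. \tag{9}$$

Set $S_{ki}=\partial_k\omega_i-\omega_k\omega_i$. Differentiating (9) gives

$$\partial_{kij}\pi=S_{ki}\partial_j\pi+S_{kj}\partial_i\pi+2(\omega_i\omega_j\partial_k\pi+\omega_i\omega_k\partial_j\pi+\omega_j\omega_k\partial_i\pi).$$

Hence $S(a,b)Mc+S(a,c)Mb$ is symmetric in $a,b,c$. In particular,

$$2S(a,b)Mb=S(b,a)Mb+S(b,b)Ma.$$

The vectors $Ma,Mb$ are independent for a dense set of pairs, so $2S(a,b)=S(b,a)$ for all $a,b$. Thus $S=0$.

It follows that $\omega$ is closed, so $\omega=-d\log\rho$ for some $\rho>0$ on $Y_0$. Now $S=0$ says that $\rho$ is affine, and (9) says that $\rho\pi$ is affine. Therefore $\pi(y)=[E\hat y]$ on $Y_0$. The matrix $E$ has rank $r+1$ because $\pi$ is open.

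Let $y\in Y$ with $E\hat y\ne0$. Choose $b_1,b_2\in Y_0$ such that $E\hat y,E\hat b_1,E\hat b_2$ are independent. The line through $y$ and $b_i$ meets $Y_0$ in a segment. The image of this segment is a nontrivial part of the projective line through $[E\hat y]$ and $[E\hat b_i]$. So $\pi(y)$ lies on both projective lines and equals $[E\hat y]$. Finally, (F2) and the continuity of $\pi$ exclude $E\hat y=0$ on $Y$. ∎

**Lemma 3 (Predecessor sets).** *Let $(f,\Omega)$ be hull-safe and satisfy Assumption 2. For $y$ in the open set $Y=f(\Omega^\circ)$, put*

$$L(y)=\operatorname{span}\{\hat x:\ (x,y)\in R\}.$$

*(a) The space $L(y)$ has dimension $d+1$ and depends smoothly on $y$.*

*(b) For each line $\ell$, the spaces $L(y)$ with $y\in\ell\cap Y$ lie in a common space of dimension at most $d+2$.*

*(c) The set $H=\{(x,y):y\in Y,\ \hat x\in L(y)\}$ is an embedded manifold of dimension $n+d$. The map $(x,u)\mapsto(x,f(x,u))$ is a local diffeomorphism from $\Omega^\circ$ into $H$.*

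*Proof.* Since $f$ is a submersion, $f^{-1}(y)$ and $f^{-1}(\ell)$ are manifolds of dimensions $d$ and $d+1$. By (F1), the convex sets $\operatorname{Pre}(\{y\})$ and $\operatorname{Pre}(\ell)$ have at most these dimensions. This proves (b).

Let $y=f(x,u)$ with $(x,u)\in\Omega^\circ$. Because $f_u$ is injective, the projection $T$ of $\ker Df$ to the state space has dimension $d$. The set $\operatorname{Pre}(\{y\})$ contains a manifold through $x$ with tangent space $T$, so its affine hull is $x+T$. A smooth local right inverse of $f$ now gives (a).

By (a), $H$ is a smooth family of $d$-dimensional affine spaces over $Y$. The map in (c) is an immersion between manifolds of equal dimension. ∎

**Lemma 4 (From a relation to a form).** *Let Assumption 2 hold with $m\ge1$. Suppose that $E,F\in\mathbb R^{(m+1)\times(n+1)}$ have full row rank and that*

$$F\hat x=w(x,u)\,E\widehat{f(x,u)}\ne0,\qquad w>0,\qquad\text{on }\Omega^\circ. \tag{10}$$

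*Then $f$ has a projective form on $\Omega^\circ$ with weight $w$, and $(x,u)\mapsto(x,v)$ is a local diffeomorphism.*

*Suppose also that $\Omega$ is open and $(f,\Omega)$ is hull-safe. Then $Z$ is convex. Call $z_0,z_1\in Z$ a generic pair if $F\hat x_0,F\hat x_1$ are independent. Such pairs are dense, and for them $z_\lambda$ is the only point of $Z$ with state $x_\lambda$ and successor in $[y_0,y_1]$.*

*Proof.* Choose $A$ with $EA=F$, and let the columns of $B$ be a basis of $\ker E$. Then $w\hat f-A\hat x\in\ker E$, which defines a smooth $v$ satisfying (4). Since $f$ is a smooth function of $(x,v)$ and $f_u$ has rank $d$, the matrix $v_u$ is invertible. In particular, $Z$ is open.

Take a generic pair. Hull-safety gives a point $z\in Z$ with state $x_\lambda$ and successor $y\in[y_0,y_1]$. For any such point, the vectors

$$w(z)\hat y\qquad\text{and}\qquad(1-\lambda)w_0\hat y_0+\lambda w_1\hat y_1$$

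lie in $\operatorname{span}\{\hat y_0,\hat y_1\}$. By (10), $E$ is injective on this plane and sends both vectors to $F\hat x_\lambda$. They are therefore equal, and (4) gives $z=z_\lambda$.

Now let $F\hat x_1=\kappa F\hat x_0$. By hull-safety, $x_\lambda$ is the state of an admissible pair. So $F\hat x_\lambda\ne0$, that is, $1-\lambda+\lambda\kappa\ne0$. Choose $\xi$ with $F(\xi,0)$ independent of $F\hat x_0$. Keeping $v_0,v_1$ fixed, replace the states by

$$x_0+\varepsilon\lambda\xi,\qquad x_1-\varepsilon(1-\lambda)\xi.$$

For small $\varepsilon\ne0$ the new points lie in $Z$ and have the same $z_\lambda$. They form a generic pair, since the determinant of their images in the basis $F\hat x_0,F(\xi,0)$ is $-\varepsilon(1-\lambda+\lambda\kappa)$. This proves both density and convexity. ∎

**Theorem 2 (Projective rigidity).** *Let Assumption 2 hold with $n-d\ge2$. If $(f,\Omega)$ is hull-safe, then $f$ has a projective form on $\Omega^\circ$ for which $(x,u)\mapsto(x,v)$ is a local diffeomorphism. If $\Omega$ is open, then $(f,\Omega)$ is hull-safe if and only if it has a convex projective form.*

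*Proof.* By Lemmas 1 and 4, it suffices to derive (10) from hull-safety.

*Step 1: the spaces $L(y)$ share a subspace of dimension $d$.* By Lemma 3, any two distinct spaces $L(y)$ intersect in dimension $d$. Together they span $\mathbb R^{n+1}$, since they contain $\hat x$ for an open set of states. Choose two distinct members $L_1,L_2$, and put $K=L_1\cap L_2$ and $S=L_1+L_2$.

If a member $L$ is not contained in $S$, then $L\cap S$ has dimension at most $d$. It contains the $d$-dimensional spaces $L\cap L_1$ and $L\cap L_2$. These three spaces therefore coincide, and they equal $K$.

Such a member $L_3$ exists, because $\dim S=d+2<n+1$. If $L\subset S$, then $L\cap L_3$ has dimension $d$ and lies in $S\cap L_3=K$. Thus every $L(y)$ contains $K$.

*Step 2: the quotient is a projective map.* Let $F:\mathbb R^{n+1}\to\mathbb R^{m+1}$ be linear with kernel $K$. Each $FL(y)$ is one-dimensional, so it defines a smooth map $\pi:Y\to\mathbb{RP}^m$. By Lemma 3(b), $\pi$ preserves collinearity. On $\Omega^\circ$ we have

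$$[F\hat x]=\pi(f(x,u))$$

wherever $F\hat x\ne0$. The right side is continuous, so (F2) shows that $F\hat x$ never vanishes on $\Omega^\circ$. The left side is a submersion, and hence so is $\pi$. Lemma 2(b) gives $\pi(y)=[E\hat y]$. Thus $F\hat x=wE\hat f$ on $\Omega^\circ$, with $w$ smooth and nowhere zero.

*Step 3: the weight has constant sign.* By continuity, $F\hat x$ and $E\hat y$ are dependent for every $(x,y)\in R$. Suppose two pairs in $\Omega^\circ$ have weights $w_0>0>w_1$. After a small perturbation, $F\hat x_0$ and $F\hat x_1$ are independent. For every $\mu\in[0,1]$, the vectors

$$2F\hat x_{1/2}=w_0E\hat y_0+w_1E\hat y_1,\qquad E\hat y_\mu=(1-\mu)E\hat y_0+\mu E\hat y_1$$

are then independent, because $w_0\mu-w_1(1-\mu)>0$. So $x_{1/2}$ has no successor in $[y_0,y_1]$, contrary to (3). Replacing $E$ by $-E$ if necessary gives (10). ∎

Locally, the matrices in Theorem 2 need not be found. It is enough to check that

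$$\Pi D^2f(\zeta,\zeta)\ \text{ and }\ \Pi Df\,\zeta\ \text{ are linearly dependent for every }\zeta\in\mathbb R^{n+d}. \tag{11}$$

**Theorem 3 (Differential test).** *Let Assumption 2 hold with $n-d\ge2$, and let $p=(\bar x,\bar u)\in\Omega^\circ$.*

*(a) The map $f$ is locally hull-safe at $p$ if and only if (11) holds throughout a neighborhood of $p$.*

*(b) If (11) fails at $p$ for some $\zeta$, then $(f,\Omega)$ is not hull-safe. Moreover, there are $c>0$ and a neighborhood $U_0$ of $\bar u$ such that, for all small $\delta>0$,*

$$\inf_{u\in U_0}\operatorname{dist}\big(f(\bar x,u),\,[f(p-\delta\zeta),f(p+\delta\zeta)]\big)\ge c\delta^2. \tag{12}$$

*Proof.* Suppose (11) holds near $p$. The matrix $\Pi Df$ has rank $m\ge2$. By Lemma 2(a), there are a linear form $\omega$ and a quadratic map $\Gamma$, both smooth in the base point, such that

$$D^2f(\zeta,\zeta)=2\omega(\zeta)Df\,\zeta+f_u\Gamma(\zeta,\zeta).$$

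For a curve $\gamma=(x,u)$, consider the equations $x''=0$, $u''=-\Gamma(\gamma',\gamma')$. They are the geodesic equations of a smooth symmetric affine connection. Whitehead's theorem [13] states that, for such a connection, each point has arbitrarily small open neighborhoods $W$ in which any two points are joined by a geodesic lying in $W$.

Along a geodesic, $x$ traverses a segment, and $y=f(\gamma)$ satisfies $y''=2\omega(\gamma')y'$. Hence $y'$ is always a positive multiple of its initial value, and $y$ stays in the segment between its endpoints. This proves (3) for two transitions, so $(f,W)$ is hull-safe.

We next prove (12). At $p$, put $\bar y=f(p)$, $s=\Pi Df\,\zeta$ and $q=\Pi D^2f(\zeta,\zeta)$, and suppose $s,q$ are independent. The points of the segment in (12) have the form

$$y(\tau)=\bar y+\tau\delta\,Df\,\zeta+\tfrac12\delta^2D^2f(\zeta,\zeta)+O(\delta^3),\qquad|\tau|\le1.$$

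On a small ball $U_0$ we have

$$\|u-\bar u\|\le C\|f(\bar x,u)-\bar y\|,\qquad\|\Pi(f(\bar x,u)-\bar y)\|\le C\|u-\bar u\|^2.$$

If no $c$ works, then $f(\bar x,u)=y(\tau)+o(\delta^2)$ along a sequence with $\delta\to0$ and $u\in U_0$. The two bounds give

$$\tau\delta s+\tfrac12\delta^2q=O(\tau^2\delta^2)+o(\delta^2).$$

This yields first $\tau=O(\delta)$ and then $(\tau/\delta)s+q/2\to0$, contradicting independence.

Finally, suppose $(f,\Omega)$ is hull-safe. Use the coordinates $(x,v)$ of Theorem 2 near any point of $\Omega^\circ$. By Lemma 1, small balls in these coordinates give arbitrarily small hull-safe neighborhoods. This is incompatible with (12), so (11) holds on $\Omega^\circ$. This completes (b). Applied to a hull-safe neighborhood of $p$, it also completes (a). ∎

**Remark 1.** For data within distance $\delta$ of $p$, averaging the inputs misses the next hull by $O(\delta^2)$, by Taylor's theorem. The order in (12) is therefore exact. Under the hypotheses of Theorem 3, if nearby inputs achieve an error $o(\delta^2)$ around every point, then they achieve zero error locally.

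Theorem 2 fails with one unactuated direction. Call a function *quasilinear* if the inverse image of every interval is convex.

**Theorem 4 (One unactuated direction).** *Let Assumption 2 hold with $n-d=1$, and let $p=(\bar x,\bar u)\in\Omega^\circ$. Then $f$ is locally hull-safe at $p$ if and only if*

$$\pi(f(x,u))=\sigma(x)\quad\text{near }p$$

*for smooth scalar functions $\pi,\sigma$ with nonzero gradients, where $\sigma$ is quasilinear on a ball around $\bar x$.*

*Proof.* Suppose the identity holds. The map $(x,u)\mapsto(x,f(x,u))$ is an immersion into the hypersurface $\sigma(x)=\pi(y)$, which has the same dimension. So some neighborhood of $p$ has as its transitions exactly the part of this hypersurface in a product of small balls $X_0\times Y_0$. For that neighborhood,

$$\operatorname{Pre}(C)=X_0\cap\sigma^{-1}(\pi(C\cap Y_0)).$$

If $C$ is convex, then $\pi(C\cap Y_0)$ is an interval, and this set is convex.

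Conversely, apply Lemma 3 to a hull-safe neighborhood. After permuting the coordinates of $x$, write $x=(x^1,x')$. Near $(\bar x,f(p))$, the transitions are exactly the solutions of $x^1=G(x',y)$, with $G$ smooth and affine in $x'$. Differentiating $x^1=G(x',f(x,u))$ in $x^1$ shows that $\nabla_yG\ne0$.

Let $x'$ range over a small open ball, and let $C$ be a closed segment near $f(p)$. Locally, $\operatorname{Pre}(C)$ is the region between the graphs of $\min_{y\in C}G(\cdot,y)$ and $\max_{y\in C}G(\cdot,y)$. Since this region is convex, the maximum is concave. As a maximum of affine functions it is also convex, so it is affine. Consequently, a point of $C$ that attains the maximum for one $x'$ attains it for all $x'$.

It follows that $\nabla_yG(a,y)$ and $\nabla_yG(b,y)$ are positive multiples of each other. Otherwise $G(a,\cdot)$ would strictly increase and $G(b,\cdot)$ strictly decrease along some short segment, giving different maximizers.

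Put $\pi(y)=G(\bar x',y)$. Then locally $G(x',y)=g(x',\pi(y))$, where $g$ is affine in $x'$ and has a positive derivative in its last argument. Define $\sigma$ by $x^1=g(x',\sigma(x))$. Its sublevel and superlevel sets in a small ball are cut out by half-spaces, so it is quasilinear. ∎

We can now solve the condition of [7, Assumption 3]. Allowing zero input multipliers, it reads as follows.

**(M)** For all finite families $(x_j,u_j)\in\Omega$ and convex multipliers $\lambda_j$, there is $u\in\operatorname{conv}\{u_j\}$ such that $(\sum_j\lambda_jx_j,u)$ is admissible and has successor $\sum_j\lambda_jf(x_j,u_j)$.

**Corollary 1 (The multiplier condition).** *Let Assumption 2 hold with $\Omega$ open and $d\ge2$, and let $f(x,\cdot)$ be injective on admissible inputs. If (M) holds, then*

$$f(x,u)=A_0x+a_0+\frac{\alpha(x)}{\beta(u)}(B_0u+b_0)\quad\text{on }\Omega, \tag{13}$$

*with scalar affine functions $\alpha,\beta$ and $\alpha/\beta>0$. Conversely, (M) holds for the set (2) if (13) holds with $\alpha/\beta>0$ on $\mathcal X_t\times\mathcal U_t$.*

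*Proof.* By (M), $R$ is convex. By (F1) and regularity, it has dimension $n+d$. Its affine hull projects onto the state space, so it can be parametrized as $y=A_1x+a_1+B_1v$ with $v\in\mathbb R^d$. The map $(x,u)\mapsto(x,v)$ is a diffeomorphism onto an open convex set.

By (M) and injectivity, the submersion $(x,v)\mapsto u$ preserves collinearity. Lemma 2(b) gives

$$G_1\hat x+G_2v=\rho\,\hat u,$$

with $\rho$ nowhere zero. By connectedness we may take $\rho>0$. Differentiating in $v$ shows that $[G_2\ \ \hat u]$ is invertible. Choose a nonzero row vector $b$ with $bG_2=0$, and put $\alpha(x)=bG_1\hat x$ and $\beta(u)=b\hat u\ne0$. Then $\rho=\alpha/\beta$. Solving for $v$ with a left inverse of $G_2$ gives (13).

For the converse, put $\rho_j=\alpha(x_j)/\beta(u_j)$ and $\bar\rho=\sum_j\lambda_j\rho_j$. Define $u\in\operatorname{conv}\{u_j\}$ by $\bar\rho\,\hat u=\sum_j\lambda_j\rho_j\hat u_j$. Then $\bar\rho\,\beta(u)=\alpha(\sum_j\lambda_jx_j)$, and substitution in (13) gives the required successor. The pair is admissible because the sets in (2) are convex. ∎

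### B. Non-increasing cost

**Theorem 5 (Non-increasing cost).** *If Assumption 1 holds and every phase has the $\theta$-descent property, then $V_{t+1}\le V_t$ for all $t\ge P$. A phase with a convex projective form has this property in each of the following cases:*

*(i) $\theta=0$, the form is affine, and $h$ is a convex function of $(x,v)$;*

*(ii) $\theta\ne0$ and $h=\theta^{-1}\log w$.*

*Proof.* Apply Definition 3 to the pairs recorded at times $i\in I_t$, with $c_i=J_t(i+1)$. Then $Q=Q_t$. Since $J_{t+1}(i+1)=c_i+h_t(x_t,u_t)$, we also have $Q_{t+1}\le Q^++h_t(x_t,u_t)$.

Let $x$ be the optimal terminal state at time $t$. Shift the optimal plan and append the input $u$ given by (7). The resulting plan is feasible, and its cost is

$$V_t-h_t(x_t,u_t)-Q_t(x)+h_{t+N}(x,u)+Q_{t+1}(f_{t+N}(x,u))\le V_t.$$

To verify (7), take multipliers $\lambda$ attaining $Q(x)$ and the pair $z$ of Lemma 1. Write $h_j$ for the recorded costs. It suffices to show that

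$$h(z)+M_\theta(\lambda^+,c)\le M_\theta\big(\lambda,(h_j+c_j)_j\big). \tag{14}$$

In case (i), $\lambda^+=\lambda$ and (14) is Jensen's inequality. In case (ii), equality holds, because (5) gives

$$e^{\theta h(z)}\sum_j\lambda_j^+e^{\theta c_j}=\sum_j\lambda_jw_je^{\theta c_j}=\sum_j\lambda_je^{\theta(h_j+c_j)}.\qquad∎$$

**Remark 2.** If (ii) holds at every phase, then (8) reduces to a convex program by the substitution of Charnes and Cooper [14]. Let $g_t=1$ and $g_{k+1}=g_kw_k$, and use the variables $g_k(\hat x_{k|t},v_{k|t})$. They obey linear dynamics and lie in the convex cones over the sets $Z_k$. The terminal constraint becomes $g_{t+N}\hat x_{t+N|t}=\sum_i\mu_i\hat x_i$ with $\mu\ge0$. The whole objective equals $\theta^{-1}\log\sum_i\mu_ie^{\theta J_t(i)}$, a monotone function of a linear one.

Under the following hypotheses, the two cases of Theorem 5 are the only ones.

**Theorem 6 (Admissible costs).** *Let Assumption 2 hold with $\Omega$ open. Let $f(x,\cdot)$ be injective on admissible inputs, and let $h$ be continuous.*

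*(a) Let $n-d\ge1$ and let $h$ be bounded below. The $0$-descent property holds if and only if there is a convex affine form in which $h$ is a convex function of $(x,v)$.*

*(b) Let $n-d\ge2$ and $\theta\ne0$. The $\theta$-descent property holds if and only if there is a convex projective form with $h=\theta^{-1}\log w$.*

*Proof.* Sufficiency is part of Theorem 5. For necessity, recall that descent implies hull-safety. Whenever Lemma 4 applies, injectivity makes $\Omega\to Z$ a diffeomorphism, so $h$ is a continuous function on $Z$.

(a) Take two transitions, the first coming from $p\in\Omega$, and let $c=(0,c_1)$. Fix $\lambda\in(0,1)$. If $y_0\ne y_1$, then (7) gives a transition $(x_\lambda,y_\mu)$ with

$$\inf h+(\mu-\lambda)c_1\le(1-\lambda)h_0+\lambda h_1.$$

For large $c_1$ this forces $0\le\mu\le\lambda+\lambda^2$. If $y_0=y_1$, hull-safety lets us take $\mu=0$.

Let $\lambda\to0$ along a sequence for which $\mu/\lambda$ converges to some $\kappa$. Then $(x_1-x_0,\kappa(y_1-y_0))$ is tangent at $(x_0,y_0)$ to the manifold $H\supset R$ of Lemma 3. The tangent space is $\{(\xi,\eta):\Pi\eta=\Pi f_x\xi\}$, with matrices evaluated at $p$. Thus every $(x_1,y_1)\in R$ satisfies

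$$\Pi f_x(x_1-x_0)=\kappa\,\Pi(y_1-y_0)\quad\text{for some }\kappa\in[0,1]. \tag{15}$$

Choose $\zeta=(\xi,\nu)$ with $s=\Pi f_x\xi\ne0$, and put $q=\Pi D^2f(\zeta,\zeta)$. Applying (15) to the transition from $p+\varepsilon\zeta$ gives

$$(\kappa^{-1}-1)s=\tfrac12\varepsilon q+O(\varepsilon^2).$$

The two signs of $\varepsilon$ show that both $q$ and $-q$ are nonnegative multiples of $s$. Hence $q=0$, and by density $\Pi D^2f=0$ on $\Omega$. All second derivatives of the parametrization $(x,f(x,u))$ are therefore tangent to its image. Its tangent space is locally constant, so a neighborhood of $p$ maps into an affine space $\mathcal A_p$ of dimension $n+d$.

Next let $(x_0,u')$ be any admissible pair with the same state as $p$. By (15), the vector $\Pi(f(x_0+\varepsilon\xi,u')-y_0)$ is a positive multiple of $\varepsilon s$. Letting $\varepsilon\to0$ from both sides gives $\Pi(f(x_0,u')-y_0)=0$. So all transitions from $x_0$ lie in $\mathcal A_p$.

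The same argument applies to pairs near $p$. Thus $\mathcal A_p$ contains all transitions from states near $x_0$, and it is a locally constant function of the state alone. The set $\operatorname{Pre}(\mathbb R^n)$ of states is convex, hence connected. Therefore $R$ lies in a single affine space of dimension $n+d$.

Write this space as $E_0y=F_0x+a$, using $m$ independent equations. Both projections of $R$ are open, so $E_0$ and $F_0$ have rank $m$. Adding the equation $1=1$ gives (10) with $w\equiv1$. Lemma 4 now gives a convex affine form. For a generic pair, (7) with $c=0$ reads $h(z_\lambda)\le(1-\lambda)h(z_0)+\lambda h(z_1)$. By density and continuity, $h$ is convex.

(b) Take the convex projective form constructed in Theorem 2, a generic pair $z_0,z_1$, and $\lambda\in(0,1)$. The two states are distinct, as are the two successors, so the multipliers in $Q$ and $Q^+$ are unique. By Lemma 4, only $z_\lambda$ can satisfy (7) at $x_\lambda$. Hence (14) holds at $z_\lambda$ for every $c$.

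Set $c_1=0$ and let $\theta c_0\to+\infty$. Subtracting $c_0$ from both sides, we obtain

$$h(z_\lambda)+\frac1\theta\log\frac{(1-\lambda)w(z_0)}{w(z_\lambda)}\le h(z_0)+\frac1\theta\log(1-\lambda).$$

So $\psi=h-\theta^{-1}\log w$ satisfies $\psi(z_\lambda)\le\psi(z_0)$. Letting $\lambda\to1$ and exchanging the two points gives $\psi(z_0)=\psi(z_1)$. By density, $\psi$ is constant. Multiplying $A$, $B$ and $w$ by $e^{\theta\psi}$ makes this constant zero. ∎

**Remark 3.** Theorem 6 concerns inequality (7) for all data. A particular run can have non-increasing cost even when that property fails.

## V. Examples

The following examples are worked out analytically.

### A. A system with moving multipliers

For positive $x=(p,q,r)$ and $u$, let

$$f(x,u)=\frac{(q,\ r,\ u)}{1+p}.$$

This is a regular system with a convex projective form, where $v=u$ and $w=1+p$. With $u=2$, the states $(1,2,2)$ and $(3,2,2)$ have successors $(1,1,1)$ and $(\frac12,\frac12,\frac12)$. Their midpoint has successor $(\frac23,\frac23,\frac23)$, whose multipliers $(\frac13,\frac23)$ agree with (5). No input reaches the midpoint of the successors, so (M) fails.

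The weight cannot be removed by changing the projective chart. If $\hat x$ is normalized by a linear form $c$, the weight becomes $w\,c\hat y/(c\hat x)$. This is constant only if $cB=0$ and $c$ is a left eigenvector of $A$. Here the lifted dynamics is $(z_1,z_2,z_3,z_4)\mapsto(z_2,z_3,v,z_1+z_4)$, which is controllable, so no such $c$ exists.

### B. Growth of a structured population

Let $z_t\in\mathbb R_{\ge0}^{n+1}$ count the individuals in $n+1$ classes. A fraction $u_t\in[0,1]$ of the first class is treated, so that

$$z_{t+1}=(G_t+u_tb_te_1^\top)z_t.$$

Assume that $G_t$ and $G_t+b_te_1^\top$ are periodic and nonnegative, with no zero column. Take the first $n$ class proportions as the state, subject to any periodic convex constraints.

This system has a projective form in which $v=u\,e_1^\top x$ and $w$ is the growth factor of the total population. The form is convex: the input constraint is $0\le v\le e_1^\top x$, and the successor constraint is a linear-fractional inverse image of a convex set.

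The average of $\log w$ is the growth rate. Thus $\theta=1$ corresponds to minimizing growth and $\theta=-1$ to maximizing it. Given a feasible first cycle, both controllers are recursively feasible, have non-increasing open-loop cost, and solve convex programs.

### C. A kinematic vehicle

Consider planar motion with step length $\ell>0$,

$$f(p,q,\varphi,u)=(p+\ell\cos\varphi,\ q+\ell\sin\varphi,\ \varphi+u).$$

Here $m=2$. Along the heading direction, the vectors in (11) are $-\ell(\cos\varphi,\sin\varphi)$ and $\ell(-\sin\varphi,\cos\varphi)$. They are independent everywhere. By Theorem 3, no nonempty open operating region is hull-safe, however small.

### D. Systems with one unactuated direction

The unconstrained system $f(p,q,u)=(u,\ p+u^2)$ satisfies $q^+-(p^+)^2=p$. It is hull-safe by the argument of Theorem 4. It has no projective form, since the successors of a state fill a parabola, whereas (4) would place them on a line. The condition $n-d\ge2$ in Theorem 2 therefore cannot be relaxed to $n-d\ge1$.

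The nonlinear example of [7] is

$$p^+=p+0.1q,\qquad q^+=q+0.1p\,(5\sin(2\pi t/P)+u),\qquad p\ge0.5,\quad|u|\le5.$$

It has a convex affine form with $v=pu$. The input penalty $pu^2=v^2/p$ is convex in $(p,v)$. Theorem 5 therefore covers it, although it is excluded in [7]. The usual penalty $u^2=v^2/p^2$ is not convex. By Theorem 6(a), it violates the $0$-descent property on the interior of the constraints.

## VI. Conclusions

For regular systems with at least two unactuated directions and open constraints, convex safe sets are valid for all data exactly when the system has a convex projective form. Under the additional hypotheses of Theorem 6, the arithmetic Q-function corresponds to convex problems with affine dynamics, and the exponential Q-functions correspond to growth-rate problems. These statements concern hulls taken in the given state coordinates, so a nonlinear change of coordinates or a lifting such as [6] may still help a system that fails the test. The guarantees are recursive feasibility and non-increasing open-loop cost; we make no claim of convergence to an optimal orbit.
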